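# The Dimension-Free Limit of Superconvergence for Hessian-Free Model Predictive Control of Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online model predictive control (MPC) with one exact Newton step per receding horizon is known to superconverge: its error is exponentially small in the horizon length $M$. We determine how much of this rate survives without exact Hessians. We consider controllable linear time-invariant plants with time-varying, possibly nonconvex costs. The stage Hessians at the solution lie in a known matrix interval on which second-order sufficiency holds. For every such model and every lag $L$ between horizons, we give a frequency-domain formula for the optimal dimension-free exponent $\alpha_L$. Starting from a guess of accuracy $\epsilon$, any method that evaluates one batch of gradients per horizon has worst-case error at least a constant times $\epsilon e^{-\alpha_LM}$. This holds even with randomization and unlimited arithmetic, once the dimension is polynomially large in the number of horizons and the batch size. Conversely, a momentum method attains any smaller exponent in every dimension when $\epsilon$ is small. If the interval has nonempty interior, $\alpha_L$ is strictly below the exponent that exact Hessians achieve on quadratic costs, for every lag.

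## I. Introduction

Model predictive control (MPC) replaces a long dynamic program by a sequence of short ones. Its online variants take a single optimization step on each short problem and then advance the horizon by a lag of $L$ stages. Na and Anitescu [1] proved that one Newton step per horizon can be very accurate. Given a good guess and a suitable lag, the error with respect to the full-horizon solution decays exponentially in the receding-horizon length $M$. They called this *superconvergence*. Their analysis needs exact second derivatives, and they asked what happens when structured quasi-Newton approximations are used instead.

We study this question for problems of the form

$$
\min_{x,u}\ \sum_{k=0}^{N-1}g_k(x_k,u_k)+g_N(x_N)\quad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k+d_k,\quad x_0=\bar x_0. \tag{1}
$$

The costs $g_k$ and disturbances $d_k$ arrive as a stream. The stage Hessians at the solution lie between $\hat H-\Delta$ and $\hat H+\Delta$, where the known matrix $\hat H$ may be indefinite. On each horizon a method evaluates one batch of gradients, and it may process the results in any way.

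There are two evident obstacles, corresponding to the perturbation error and the algorithmic error of [1]. Unseen data cause an error $e^{-\alpha_0M}$, where $\alpha_0$ is the worst-case decay exponent of the sensitivity. In addition, each stage receives only about $M/L$ iterations before its control is due. One might expect the larger of these two errors to determine the rate. We show that this is false in general, and we compute the true rate.

We associate with each model an explicit nondecreasing function $q(\alpha)$. Apart from degenerate cases, which our definition also covers, the optimal dimension-free exponent $\alpha_L$ solves

$$
q(\alpha_L)=e^{-L\alpha_L}.
$$

Theorem 1 proves the lower bound for all randomized methods in polynomially large dimension. Its hard problems are linear-quadratic and satisfy the second-order, controllability and regularity assumptions of [1]. Theorem 2 attains every exponent below $\alpha_L$ locally, with $O(M)$ work per horizon.

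For a relative Hessian error, meaning $\hat H\succ0$ and $\Delta=\delta\hat H$ with $0<\delta<1$, the equation becomes

$$
\chi(\alpha_L)+L\alpha_L=\log\frac1\tau,\qquad \tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{1+\delta}{1-\delta}. \tag{2}
$$

Here $\chi$ depends only on $(A,B,\hat H)$, and $\tau$ is the classical optimal factor of offline gradient methods. For every controllable plant, the resulting rate is strictly worse than either obstacle alone predicts. For $x_{k+1}=u_k$ and $\hat H=I$, exact Hessians give the factor $\tau$ per stage of lookahead on quadratic costs, whereas the best Hessian-free factor is $\tau^{1/(1+L)}$. *At lag one, half of the exponent is lost, however small the Hessian error is.*

**Relationship to earlier work.**

(a) Analyses of real-time iterations [3], [4] allow inexact steps and establish contraction or stability. They do not identify the best possible rate in $M$. Anderson acceleration of inexact SQP was recently studied in [5], which leaves its use in real-time iterations for future work. Theorem 1 limits what such accelerations can achieve.

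(b) The closest lower bounds are those of Li, Qu and Li [6] and Li, Chen and Li [7]. They show that regret decays at most exponentially in the prediction window, and they give receding-horizon gradient and momentum methods with nearly matching rates. Their lower bounds allow unlimited evaluation of the revealed costs, so they measure only the effect of unseen data. Our bound combines this effect with the limited number of gradient batches, and its exponent is exact for each plant and lag.

(c) We borrow several tools. Chains of hidden directions go back to Nemirovsky and Yudin [8], and were distributed along a network in [9]. Our treatment of randomized queries follows the idea of reducing them to block Krylov spaces [10]. The algorithm is a variant of Polyak's heavy-ball method [11], whose offline optimality is related to gain-margin problems in [12], [13]. The duality argument resembles losslessness proofs for scalings in robust control [14], and the exponential weights are those of Combes and Thomas [15]. The main new construction is a hard solution that travels along a hidden chain at the speed of the horizon.

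**Structure of the paper.** Section II defines the problem class and the exponents. Section III describes the methods. Section IV states the matching bounds, Section V evaluates them for two families, and Section VI concludes. Proofs are in the appendices.

**Notation.** Intervals of stages consist of integers. We write $(a;b)$ for a stacked vector and $\|\cdot\|$ for the Euclidean or operator norm. We set $z_k=(x_k;u_k)$ and $w_k=(z_k;\lambda_k)$, where $\lambda_k$ is the multiplier of the $k$th dynamic constraint and $\lambda_{-1}$ is that of the initial condition. For a matrix function $F$ of a complex variable, $\|F\|_\alpha=\max_{|\zeta|=e^\alpha}\|F(\zeta)\|$.

## II. Preliminaries

A *model* consists of real matrices $A\in\mathbb R^{n_x\times n_x}$, $B\in\mathbb R^{n_x\times n_u}$, $\hat H=\hat H^\top$ and $C$, with $\Delta=C^\top C$. Let $G(\zeta)=[\zeta I-A,\ -B]$. The following two assumptions hold throughout.

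*Assumption 1 (Controllability).* The pair $(A,B)$ is controllable. Equivalently, $G(\zeta)$ has full row rank for all $\zeta\in\mathbb C$.

*Assumption 2 (Robust second-order sufficiency).* We have $z^*(\hat H-\Delta)z>0$ whenever $|\zeta|=1$ and $0\ne z\in\ker G(\zeta)$.

As in [1], we seek rates that do not depend on the dimension. The model with *multiplicity* $n$ is obtained by taking the Kronecker product of each matrix with $I_n$. It describes $n$ copies of the plant, which the costs may couple. We suppress the factor $I_n$.

*Definition 1.* Problem (1), with a local primal-dual solution $w^\star$ and a guess $w^0$, is *admissible* if, for $0\le k<N$, the Hessian $\nabla^2g_k$ is $\Upsilon_H$-Lipschitz, $\|w_k^0-w_k^\star\|\le\epsilon$, and

$$
\nabla^2g_k(z_k^\star)=\hat H+C^\top E_kC,\qquad E_k=E_k^\top,\quad \|E_k\|\le1. \tag{3}
$$

Condition (3) says that the Hessian lies between $\hat H-\Delta$ and $\hat H+\Delta$. The KKT residual at stage $k$ is

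$$
r_k(w)=\begin{pmatrix}\nabla g_k(z_k)+(\lambda_{k-1};0)-[A\ B]^\top\lambda_k\\ x_{k+1}-Ax_k-Bu_k-d_k\end{pmatrix}.
$$

Replacing $\nabla g_k(z_k)$ by $\hat Hz_k$ and $d_k$ by zero defines an operator $K$ on sequences indexed by $\mathbb Z$. It maps $(\zeta^kw)_k$ to $(\zeta^kK(\zeta)w)_k$, where

$$
K(\zeta)=\begin{pmatrix}\hat H&G(1/\zeta)^\top\\G(\zeta)&0\end{pmatrix}.
$$

With $\bar C=[C\ \ 0]$ and real $m$, define

$$
T(\zeta)=\bar CK(\zeta)^{-1}\bar C^\top,\qquad X_m=(T-mI)(I-mT)^{-1}.
$$

*Definition 2 (Exponents).* Let $\alpha_0$ be the supremum of all $\alpha\ge0$ such that $K(\zeta)$ is invertible and $\|T(\zeta)\|<1$ for $1\le|\zeta|\le e^\alpha$. For $0\le\alpha<\alpha_0$ and $L>0$, let

$$
q(\alpha)=\min_{|m|\le1}\max\{|m|,\|X_m\|_\alpha\},\qquad
\alpha_L=\sup\{\alpha\in[0,\alpha_0):q(\alpha)<e^{-L\alpha}\}. \tag{4}
$$

These quantities do not depend on the multiplicity.

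**Lemma 1.**

(a) The function $q$ is continuous, nondecreasing and less than one. Moreover, $0<\alpha_L\le\alpha_0$, and $\alpha_L\to\alpha_0$ as $L\to0$.

(b) If $\alpha_L<\alpha_0$, then $q(\alpha_L)=e^{-L\alpha_L}$. If $\alpha_L=\alpha_0<\infty$, then $K(\zeta)$ is singular at some point with $|\zeta|=e^{\alpha_0}$.

(c) If $\Delta\succ0$, then $\alpha_0<\infty$, $K(\zeta)$ is invertible for $|\zeta|=e^{\alpha_0}$, and $q(\alpha)\to1$ as $\alpha\uparrow\alpha_0$. In particular, $\alpha_L<\alpha_0$ for every $L>0$.

*Proof.* See Appendix A-1.

The next lemma connects our assumptions with those of [1].

**Lemma 2.** There are $\mu,\gamma_H,\Upsilon_K>0$ and $\rho\in(0,1)$, depending only on the model, with the following property. Suppose all costs are quadratic, (3) holds, and $\nabla^2g_N=\mu I$. Then the reduced Hessian of (1) is at least $\gamma_HI$, and changing $\bar x_0$ by $\xi$ changes $w_k^\star$ by at most $\Upsilon_K\rho^k\|\xi\|$.

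*Proof.* See Appendix A-2.

## III. Hessian-Free Lag-$L$ Online MPC Strategies

Fix an integer $M\ge1$ and a real lag $0<L\le M$. Round $i=0,1,\ldots$ has the horizon $[n_1(i),n_2(i)]$, where

$$
n_1(i)=\lfloor iL\rfloor,\qquad n_2(i)=n_1(i)+M.
$$

Integer lags give the schedule of [1], and $L=1/p$ describes $p$ iterations per sampling time. We consider rounds with $n_2(i)\le N-2$.

*Definition 3.* A *Hessian-free method with batch size $\beta$* knows the model, the guess and $\bar x_0$. In round $i$, it does the following.

1. It receives $d_k$ for all $k\le n_2(i)$.
2. It chooses up to $\beta$ pairs $(k,z)$ with $k\le n_2(i)$, and then receives all the corresponding values $g_k(z)$ and $\nabla g_k(z)$.
3. It outputs estimates $\hat z_{k,i}$ of $z_k^\star$ for $k\in[n_1(i),n_2(i)]$.

The method may be randomized. Its memory and arithmetic are unrestricted.

*Remark 1.* The definition covers Algorithm 1 of [1] with the Hessian replaced by any matrix built from the model and past gradients. Examples include a fixed Gauss–Newton matrix $\hat H$ and block BFGS or SR1 updates, with or without Anderson acceleration. An evaluation whose location depends on the result of another belongs to a later round. A sequential sweep through the stages may therefore use many rounds.

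We now give a method with $\beta=2M+1$. For a parameter $m\in(-1,1)$, let $K_m=K-m\bar C^\top\bar C$. This is the model KKT operator with Hessian $\hat H-m\Delta$. The method works on the window

$$
W_i=[n_0(i),n_2(i)],\qquad n_0(i)=\max\{n_1(i)-M,1\}.
$$

**Algorithm 1 (Lag-$L$ online MPC with momentum).** Set $w^{-1}=w^0$. In round $i$:

1. Set $h^i_k=0$ for $k\notin W_i$. For $k\in W_i$, compute
$$
h_k^i=[K_m(w^i-w^0)]_k-r_k(w^i)+m\bar C^\top\bar C(w_k^i-w_k^{i-1}).
$$
2. Set $w_k^{i+1}=w_k^0$ for $k\notin W_i$. For $k\in W_i$, set
$$
w_k^{i+1}=(1-m^2)\big(w_k^0+[K_m^{-1}h^i]_k\big)+m^2w_k^{i-1}.
$$
3. Output $w_k^{i+1}$ for $k\in[n_1(i),n_2(i)]$.

*Remark 2 (Overhead).* The function $K_m(\zeta)^{-1}$ is rational and has no poles on the unit circle. Hence $K_m^{-1}$ is the sum of a stable causal filter and a stable anticausal filter, both computable offline. A round costs one gradient per stage of $W_i$, one forward recursion and one backward recursion. Unlike the algorithm of [1], the method continues to update $M$ past stages internally. As in [1], its outputs are estimates of the full-horizon solution and need not be exactly feasible.

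## IV. Optimal Local Convergence Rate

The analysis has three steps.

(a) At $\alpha_L$, no momentum parameter gives a factor below $e^{-L\alpha_L}$. By duality, this produces a critical wave, which we turn into a hard problem for all methods.

(b) Below $\alpha_L$, a suitable momentum parameter makes Algorithm 1 contract in exponentially weighted norms.

(c) We compare the result with what exact Hessians achieve.

### A. Lower bound

**Lemma 3 (Critical wave).** Suppose $\alpha=\alpha_L<\infty$, and put $q=e^{-L\alpha}$. For multiplicity six, there are real unit vectors $\omega_k$ and real matrices $\Gamma_k$, $k\in\mathbb Z$, with these properties.

(a) The primal parts $\omega_k^z$ of the $\omega_k$ have a common nonzero norm.

(b) $\|\Gamma_k\otimes J+\Gamma_k^\top\otimes J^\top\|\le1$ for every real square matrix $J$ with $\|J\|\le1$.

(c) The sequence $\Omega_k=e^{\alpha k}\omega_k$ satisfies

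$$
(K\Omega)_k=\bar C^\top(q^{-1}\Gamma_k+q\Gamma_k^\top)\bar C\,\Omega_k. \tag{5}
$$

*Proof.* See Appendix B-1.

**Theorem 1 (Lower bound).** Suppose $\alpha_L<\infty$. There are $c,\Upsilon_0>0$, depending only on the model and $L$, such that the following holds. Let $\epsilon>0$ and $\beta\ge1$. Let round $i$ satisfy $n_1(i)\ge\Upsilon_0M$ and $n_2(i)\le N-2$, and let the multiplicity be $n\ge\Upsilon_0\beta i^3$.

Then there is a random admissible problem, of the quadratic form in Lemma 2, such that every Hessian-free method with batch size $\beta$ satisfies

$$
\Pr\Big\{\|\hat z_{k,i}-z_k^\star\|\ge c\,\epsilon\,e^{-\alpha_L(n_2(i)-k)}\Big\}\ge\frac12
\qquad\text{for each }k\in[n_1(i),n_2(i)]. \tag{6}
$$

***Proof idea.*** We hide a chain of orthonormal directions $\xi_0,\xi_1,\ldots$ and let each stage Hessian couple only neighboring directions. A batch of gradients then uncovers only one more link. Up to an initial transient, the solution has amplitude proportional to $e^{\alpha(k-Lj)}$ at stage $k$ and direction $\xi_j$, whenever $k\le Lj$. By (5), this wave is driven by data near the line $k=Lj$. The method advances one link per round, but so does the wave, and the method never gains on it.

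*Proof.* See Appendix B-2.

*Remark 3.* For quadratic costs, a Hessian-vector product is a difference of two gradients, so the bound also covers such products. Some growth of the dimension is necessary, because in fixed dimension a bounded number of gradients determines a quadratic stage cost.

### B. Attainment

**Theorem 2 (Upper bound).** Let $0<\alpha<\alpha_L$. There are $m\in(-1,1)$ and $c_1,\Upsilon_1>0$, depending only on the model, $L$ and $\alpha$, such that the following holds. On every admissible problem with $\Upsilon_H\epsilon\le c_1$, of any multiplicity, Algorithm 1 satisfies

$$
\|w_k^{i+1}-w_k^\star\|\le\Upsilon_1\epsilon\,e^{-\alpha(n_2(i)-k)},\qquad k\in[n_1(i),n_2(i)], \tag{7}
$$

in every round with $n_1(i)>M$ and $n_2(i)\le N-2$.

*Proof.* See Appendix B-3.

At the current stage $k=n_1(i)$, the two bounds have orders $\epsilon e^{-\alpha_LM}$ and $\epsilon e^{-\alpha M}$. Thus $\alpha_L$ is the optimal dimension-free exponent. Secant updates, longer memory and larger batches cannot improve on one fixed KKT operator and one momentum parameter.

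### C. Comparison with exact Hessians

**Theorem 3.** Restrict attention to admissible problems with quadratic costs, and let each evaluation also return the Hessian. For every $0<\alpha<\alpha_0$ and every lag, a method with batch size $M+1$ achieves a bound of the form (7). If $\alpha_0<\infty$, the conclusion of Theorem 1 holds for these methods with $\alpha_0$ in place of $\alpha_L$, for every multiplicity $n\ge2$.

*Proof.* See Appendix B-4.

By Lemma 1(c), when $\Delta\succ0$, no fixed number of gradient batches per sampling time recovers the exponent of exact Hessians.

## V. Examples

### A. Relative Hessian error

Let $\hat H\succ0$ and $C=\sqrt\delta\,\hat H^{1/2}$ with $0<\delta<1$. Then Assumption 2 is automatic. The matrix $\Pi(\zeta)=T(\zeta)/\delta$ does not depend on $\delta$ and is a projection onto $\hat H^{1/2}\ker G(\zeta)$. Define

$$
\chi(\alpha)=\log\|2\Pi-I\|_\alpha .
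$$

**Corollary 1.** For every controllable plant, $q(\alpha)=\tau e^{\chi(\alpha)}$. The exponent $\alpha_L$ is the unique root of (2) in $(0,\alpha_0)$, and $\chi(\alpha_0)=\log(1/\tau)$. Moreover,

$$
\max\Big\{\frac1{\alpha_0},\frac L{\log(1/\tau)}\Big\}<\frac1{\alpha_L}\le\frac1{\alpha_0}+\frac L{\log(1/\tau)}. \tag{8}
$$

For $A=0$, $B=I$ and $\hat H=I$, the last inequality is an equality, with $e^{-\alpha_0}=\tau$ and $e^{-\alpha_L}=\tau^{1/(1+L)}$.

*Proof.* See Appendix C-1.

The number $1/\alpha_L$ is the horizon length needed to reduce the error by a factor $e$. By (8), it exceeds both the length needed for lookahead and the length needed for iteration. In the worst case it is their sum.

### B. A nonconvex benchmark

The experiments in [1] use $x_{k+1}=x_k+u_k+d_k$ with stage cost

$$
2\cos^2(x_k-d_k)+C_1(x_k-d_k)^2-C_2(u_k-d_k)^2.
$$

This fits the model $A=B=1$, $\hat H=\operatorname{diag}(2C_1,-2C_2)$, $C=[2\ \ 0]$. For $C_2>0$, Assumption 2 reads $C_1-2>4C_2$, which is the condition imposed in [1].

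**Corollary 2.** For this model with $C_1-2>4C_2>0$, and for every $L\ge0$, the exponent $\alpha_L$ is the positive root of

$$
C_2(1+\cosh\alpha)+\cosh(L\alpha)=C_1/2.
$$

*Proof.* See Appendix C-2.

For $(C_1,C_2)=(8,1)$, the first case in [1], we obtain $\alpha_0\approx1.32$, $\alpha_1\approx0.96$ and $\alpha_5\approx0.26$. Theorem 2 applies to the scalar benchmark itself. Theorem 1 concerns high-dimensional problems with the same model.

## VI. Conclusion

For linear time-invariant plants with an interval of stage Hessians, superconvergence survives the loss of exact second derivatives, and (4) gives its optimal dimension-free exponent. Under a relative Hessian error, this exponent is strictly smaller than either limited lookahead or limited iteration would suggest separately.

Our lower bound requires polynomially large dimension and counts batches of simultaneous evaluations. The smallest dimension in which it holds remains open. So do the optimal rates for sequential sweeps and for a prescribed nonlinear or time-varying plant.

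## Appendix A: Proofs of Results in Section II

We repeatedly use the following identities, valid for $y=T(\zeta)v$ and real $m$:

$$
X_m(v-my)=y-mv,\qquad \|v-my\|^2-\|y-mv\|^2=(1-m^2)(\|v\|^2-\|y\|^2). \tag{9}
$$

We also use two consequences of controllability.

First, a nonzero null vector $(z;\lambda)$ of $K(\zeta)$ has $z\ne0$, because $G(1/\zeta)^\top$ is injective.

Second, the $n_u$-dimensional spaces $\ker G(\zeta)$ differ for distinct $\zeta$. A common kernel would lie in $\{x=0,\ Bu=0\}$, which would force $B=0$.

### 1. Proof of Lemma 1

(a) Let $|\zeta|=1$, and let the columns of $Z$ be a basis of $\ker G(\zeta)$. Assumptions 1 and 2 make $K(\zeta)$ invertible and give

$$
0\preceq T(\zeta)=CZ(Z^*\hat HZ)^{-1}Z^*C^\top\prec I.
$$

Hence $\alpha_0>0$. Since $X_m(1/\zeta)=X_m(\zeta)^\top$, the maximum principle shows that $\|X_m\|_\alpha$ is the maximum of $\|X_m(\zeta)\|$ over $e^{-\alpha}\le|\zeta|\le e^\alpha$. Thus $q$ is nondecreasing. It is continuous by compactness, and $m=0$ gives $q<1$. The claims about $\alpha_L$ follow from (4).

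(b) The first claim follows from continuity. For the second, let $m$ attain $q=q(\alpha)$. By (9),

$$
\|v\|^2-\|y\|^2\ge(1-q^2)\|v-my\|^2\ge(1-q)^3\|v\|^2.
$$

Therefore $(1-q(\alpha))^3\le1-\|T\|_\alpha^2$.

Suppose $\alpha_0<\infty$ and $K$ is invertible on $|\zeta|=e^{\alpha_0}$. The definition of $\alpha_0$ forces $\|T\|_{\alpha_0}=1$. Hence $q(\alpha)\to1$ as $\alpha\uparrow\alpha_0$, and $\alpha_L<\alpha_0$.

(c) Let $F(\zeta)$ be the primal-primal block of $K(\zeta)^{-1}$. Its range is $\ker G(\zeta)$. Since $C$ is injective and $\|T\|<1$, the function $F$ is bounded on $e^{-\alpha_0}<|\zeta|<e^{\alpha_0}$. If $\alpha_0=\infty$, Liouville's theorem makes $F$ constant, which is impossible because its range varies.

Suppose $K(\zeta_0)(z;\lambda)=0$ with $|\zeta_0|=e^{\alpha_0}$ and $z\ne0$. Let $z(\zeta)$ be the orthogonal projection of $z$ onto $\ker G(\zeta)$. It is continuous because $G$ has full row rank. As $\zeta\to\zeta_0$ within the annulus,

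$$
z(\zeta)=F(\zeta)\big(\hat Hz(\zeta)+G(1/\zeta)^\top\lambda\big)\to0,
$$

a contradiction. The proof of (b) now gives the remaining claims. ∎

### 2. Proof of Lemma 2

By Assumption 2, compactness and Parseval's identity, there is $\gamma_H>0$ such that

$$
\sum_kz_k^\top(\hat H-\Delta)z_k\ge\gamma_H\sum_k\|z_k\|^2
$$

for every finitely supported trajectory of $x_{k+1}=Ax_k+Bu_k$.

Take a trajectory of this system on $[0,N]$ with $x_0=0$. As in [1, Theorem 1], extend it by zero to the left and steer it to zero on the right. By controllability, we can arrange $\sum_{k\ge N}\|z_k\|^2\le\Upsilon\|x_N\|^2$, with $\Upsilon$ depending only on $(A,B)$. Since the stage Hessians are at least $\hat H-\Delta$, the choice $\mu=\Upsilon\|\hat H-\Delta\|$ proves the first claim.

The second claim is [1, Lemma 2], which builds on [2]. That result bounds the blocks of the inverse KKT matrix that link the initial condition to stage $k$ by $\Upsilon_K\rho^k$. Its constants depend only on the lower bound for the reduced Hessian, the controllability constants, and the norms of the stage matrices. These are all independent of $N$ and $n$. ∎

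## Appendix B: Proofs of Results in Section IV

### 1. Proof of Lemma 3

If $\alpha_L=\alpha_0$, Lemma 1(b) gives a nonzero null vector $w$ of $K(\zeta)$ with $|\zeta|=e^\alpha$. Let $\omega_k$ consist of the real and imaginary parts of $(\zeta/|\zeta|)^kw/\|w\|$, padded with zeros, and take $\Gamma_k=0$. We may therefore assume $\alpha<\alpha_0$ and $q=q(\alpha)$.

**Step 1: One witness for all momentum parameters.** Let $\mathcal D\subset\mathbb R^2$ be the convex hull of the points

$$
(Y,p)=(\|y\|^2,\operatorname{Re}y^*v),\qquad \|v\|=1,\quad y=T(\zeta)v,\quad|\zeta|=e^\alpha.
$$

This set is compact. At each generating point, $\|y-mv\|^2-q^2\|v-my\|^2$ equals

$$
\varphi(m;Y,p)=(1-q^2Y)m^2-2(1-q^2)pm+Y-q^2.
$$

This function is affine in $(Y,p)$. It is convex in $m$ because $Y<1$.

For $|m|<q$, definition (4) gives $\|X_m\|_\alpha\ge q$, so $\max_{\mathcal D}\varphi(m;\cdot)\ge0$ by (9). By continuity this also holds for $|m|=q$. The minimax theorem gives one point of $\mathcal D$ at which $\varphi\ge0$ for all $|m|\le q$.

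By Carathéodory's theorem, that point is a convex combination of three generating points, given by $(\zeta_s,v^{(s)})$ with weights $\pi_s$. Put $w^{(s)}=K(\zeta_s)^{-1}\bar C^\top v^{(s)}$. Let $\omega_k$ consist of the real and imaginary parts of

$$
\sqrt{\pi_s}\,(\zeta_s/|\zeta_s|)^kw^{(s)},\qquad s=1,2,3.
$$

Define $v_k$ in the same way from the $v^{(s)}$, and put $y_k=\bar C\omega_k$. The norms of $\omega_k$ and $\omega_k^z$ are independent of $k$, and $\|v_k\|=1$. Moreover,

$$
(K\Omega)_k=e^{\alpha k}\bar C^\top v_k,\qquad \|y_k-mv_k\|\ge q\|v_k-my_k\|\quad(|m|\le q). \tag{10}
$$

Taking $m=0$ shows $y_k\ne0$, which proves (a).

**Step 2: Construction of $\Gamma_k$.** Fix $k$, drop the subscript, and rescale $(y,v)$ so that $\|y\|=1$. With $V=\|v\|^2$ and $p=y^\top v$, the inequality in (10) reads

$$
(q^2-m^2)V\le1-q^2m^2-2m(1-q^2)p\qquad(|m|\le q). \tag{11}
$$

The choices $m=\pm q$ give $|p|\le(q+q^{-1})/2$. Choose $t\in[-\pi/4,\pi/4]$ with $p=(q+q^{-1})\sin t\cos t$, and set

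$$
y'=(\cos t;\sin t),\qquad v'=(q\sin t;q^{-1}\cos t),\qquad V'=\|v'\|^2.
$$

Then $\|y'\|=1$ and $y'^\top v'=p$.

We claim that $V\le V'$. At $m=q\tan t$, direct substitution gives $\|y'-mv'\|=q\|v'-my'\|$. Thus (11) becomes an equality when $V$ is replaced by $V'$, which proves the claim for $|t|<\pi/4$. For $t=\pm\pi/4$, take $m=\pm s$ with $0<s<q$. The right side of (11) is $(q-s)(q^{-1}+q^2s)$. Dividing by $q-s$ and letting $s\uparrow q$ gives $V\le(q^{-2}+q^2)/2=V'$.

The pairs $(y',v')$ and $((y;0),(v;\sqrt{V'-V}))$ have the same Gram matrix, and $y',v'$ are linearly independent. Hence a linear isometry on $\mathbb R^2$ maps the first pair to the second. Deleting its last row gives a matrix $P$ with

$$
\|P\|\le1,\qquad P^\top y=y',\qquad Pv'=v.
$$

Set $\Gamma=P\begin{pmatrix}0&0\\1&0\end{pmatrix}P^\top$. Then $(q^{-1}\Gamma+q\Gamma^\top)y=Pv'=v$, which together with (10) gives (5). Also,

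$$
\Gamma\otimes J+\Gamma^\top\otimes J^\top=(P\otimes I)\begin{pmatrix}0&J^\top\\J&0\end{pmatrix}(P\otimes I)^\top,
$$

which proves (b). Finally, (5) is homogeneous, so we may normalize the $\omega_k$. ∎

### 2. Proof of Theorem 1

Use $\alpha$, $q$, $\omega_k$ and $\Gamma_k$ from Lemma 3. Set

$$
S=\lceil(M+1)/L\rceil,\qquad \ell=2i+S+4,
$$

$$
Q=6(n_x+n_u)\big((i+1)\beta+1\big),\qquad D=4(\ell+1)Q.
$$

We construct a problem with multiplicity $6(\ell+1)D$. For $\Upsilon_0\ge1$ we have $iL\ge M$, so $S\le2i+1$. The multiplicity is therefore at most $\Upsilon_0\beta i^3$ when $\Upsilon_0$ is large. For larger $n$, add uncoupled copies with Hessian $\hat H$ and zero data.

**Step 1: The problem.** Let $\mathsf e_0,\ldots,\mathsf e_\ell$ be the standard basis of $\mathbb R^{\ell+1}$. Define $J\mathsf e_j=\mathsf e_{j+1}$ for $j<\ell$ and $J\mathsf e_\ell=0$. Fix a unit vector $\phi\in\mathbb R^D$. Draw a Haar-distributed orthogonal matrix $U$ on $\mathbb R^{\ell+1}\otimes\mathbb R^D$, and put

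$$
\xi_j=U(\mathsf e_j\otimes\phi),\qquad J_U=U(J\otimes I)U^\top,\qquad E_k=-\Gamma_k\otimes J_U-\Gamma_k^\top\otimes J_U^\top.
$$

By Lemma 3(b), the matrices $H_k=\hat H+C^\top E_kC$ satisfy (3). For $-1\le k\le N$, define

$$
\tilde w_k=a\sum_{0\le j\le\ell,\ Lj\ge k}e^{\alpha(k-Lj)}\,\omega_k\otimes\xi_j,\qquad a=\frac{\epsilon\sqrt{1-q^2}}{1+\Upsilon_K}. \tag{12}
$$

The summands are orthogonal, so $\|\tilde w_k\|\le\epsilon/(1+\Upsilon_K)$.

Take $g_k(z)=\frac12z^\top H_kz+l_k^\top z$, and choose $l_k$ and $d_k$ so that $r_k(\tilde w)=0$. Take

$$
g_N(x)=\tfrac\mu2\|x-\tilde x_N\|^2-\tilde\lambda_{N-1}^\top x.
$$

Then $\tilde w$ solves (1) with initial state $\tilde x_0$. Our problem instead has $\bar x_0=0$ and guess $w^0=0$. By Lemma 2, its solution satisfies

$$
\|w_k^\star\|\le\epsilon,\qquad\|w_k^\star-\tilde w_k\|\le\epsilon\rho^k. \tag{13}
$$

In particular, the problem is admissible.

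**Step 2: What the data reveal.** We have

$$
(-l_k;d_k)=(K\tilde w)_k+\bar C^\top E_k\bar C\tilde w_k.
$$

This vector involves only the directions $\xi_0,\ldots,\xi_\ell$. If $(k+1)/L+1\le j\le\ell-1$, the restrictions on the sum in (12) do not affect its $\xi_j$ component. That component equals

$$
aq^j\big[(K\Omega)_k-\bar C^\top(q^{-1}\Gamma_k+q\Gamma_k^\top)\bar C\Omega_k\big]=0
$$

by (5). For $k\le n_2(t)$, we have $(k+1)/L\le t+S$. Thus $l_k$ and $d_k$ involve only directions with indices in

$$
\Lambda_t=\{j\in[0,\ell]:j\le t+S\ \text{ or }\ j\ge\ell-t\}.
$$

**Step 3: What the queries reveal.** Condition on the internal randomness of the method. A primal stage vector is a list of $6(n_x+n_u)$ vectors in $\mathbb R^{\ell+1}\otimes\mathbb R^D$, which we call its *slices*. The answer to a query $(k,z)$ is determined by $l_k$ and the products $J_Up$ and $J_U^\top p$ for the slices $p$ of $z$.

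We sample $U$ gradually. At any moment it has been exposed on a subspace $\mathcal S$, and conditionally it is a uniform isometry from $\mathcal S^\perp$ onto $(U\mathcal S)^\perp$. By invariance of Haar measure, this remains true after exposing $Up$ or $U^\top p$ for a vector $p$ determined by previous exposures.

When $p\notin U\mathcal S$, exposing $U^\top p$ adds a uniform unit vector of $\mathcal S^\perp$ to $\mathcal S$. We generate this vector by projecting and normalizing the next unused member $\eta$ of a list of $Q$ independent standard Gaussian vectors. The subspace then becomes $\mathcal S+\mathbb R\eta$.

In round $t\le i$, make the following exposures in order.

1. Expose $U(\mathsf e_j\otimes\phi)$ for $j\in\Lambda_t$. This determines the available data, and hence the queries.
2. Expose $U^\top p$ for every slice $p$ of every query.
3. Expose $U$ on $(J\otimes I)U^\top p$ and $(J^\top\otimes I)U^\top p$ for those slices. This determines the answers.

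Finally, expose $U^\top p$ for the slices of $\hat z_{k,i}$. At most $Q$ vectors of the Gaussian list are used.

Each vector in the list has $\ell+1$ blocks in $\mathbb R^D$. Let $\mathcal G$ be the span of all these blocks, and let

$$
\mathcal V_t=\operatorname{span}\{\mathsf e_j\otimes\phi:j\in\Lambda_t\}+\mathbb R^{\ell+1}\otimes\mathcal G.
$$

The first two exposure steps preserve the inclusion $\mathcal S\subseteq\mathcal V_t$. Both $J\otimes I$ and $J^\top\otimes I$ map $\mathcal V_t$ into $\mathcal V_{t+1}$, so the third step gives $\mathcal S\subseteq\mathcal V_{t+1}$. By induction, every slice of $\hat z_{k,i}$ lies in $U\mathcal V_{i+1}$.

**Step 4: The missed component.** Let $j=i+S+2$. Then $j\notin\Lambda_{i+1}$ and

$$
k\le Lj\le n_2(i)+3L+2.
$$

Let $\phi'$ be the component of $\phi$ orthogonal to $\mathcal G$. The subspace $\mathcal G$ is uniformly distributed with dimension $D/4$, so $\mathbb E\|\phi-\phi'\|^2=1/4$. By Markov's inequality, $\|\phi'\|^2\ge1/2$ with probability at least $1/2$.

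The vector $\omega_k^z\otimes U(\mathsf e_j\otimes\phi')$ is orthogonal to $\hat z_{k,i}$. Taking its inner product with the primal part of (12) gives

$$
\|\hat z_{k,i}-\tilde z_k\|\ge a\,e^{\alpha(k-Lj)}\|\omega_k^z\|\,\|\phi'\|.
$$

On the event above, this is at least $2c\epsilon e^{-\alpha(n_2(i)-k)}$, where $c>0$ depends only on the model and $L$. Increase $\Upsilon_0$ so that $\rho^{\Upsilon_0M}\le ce^{-\alpha M}$ for all $M\ge1$. Now (13) gives (6). ∎

### 3. Proof of Theorem 2

Fix $\alpha'\in(\alpha,\alpha_L)$. Let $m$ attain $q(\alpha')$, and put $\theta=e^{-L\alpha'}$. Then $|m|\le\theta$ and $\|X_m\|_{\alpha'}\le\theta$.

Both $K(\zeta)$ and $I-mT(\zeta)$ are invertible for $e^{-\alpha'}\le|\zeta|\le e^{\alpha'}$, and hence so is $K_m(\zeta)$. The convolution $K_m^{-1}$ therefore has blocks of norm $O(e^{-\alpha'|k-j|})$. Identifying $X_m$ with its convolution operator, we have

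$$
(1-m^2)\bar CK_m^{-1}\bar C^\top=(1-m^2)T(I-mT)^{-1}=X_m+mI. \tag{14}
$$

Below, $\lesssim$ hides constants depending only on the model, $L$, $\alpha$ and $\alpha'$.

**Step 1: Error recursion.** Let $e^i=w^i-w^\star$ on $[0,N-1]$, extended by zero. Let $P_i$ set all entries outside $W_i$ to zero. Put

$$
y_k^i=\bar Ce_k^i,\qquad b_k^i=-E_ky_k^i-my_k^{i-1}.
$$

For $k\in W_i$, Taylor's theorem gives

$$
r_k(w^i)=(Ke^i)_k+\bar C^\top E_ky_k^i-\nu_k^i,\qquad\|\nu_k^i\|\le\tfrac12\Upsilon_H\|e_k^i\|^2.
$$

Substitution into Algorithm 1 yields $h^i=P_i(\bar C^\top b^i+\nu^i-K_me^0)$. Thus, for $k\in W_i$,

$$
e_k^{i+1}=(1-m^2)\big[K_m^{-1}(\bar C^\top P_ib^i+f^i)\big]_k+m^2e_k^{i-1}, \tag{15}
$$

where $f^i=P_i\nu^i+(I-P_i)K_me^0$.

**Step 2: Contraction.** Apply $\bar C$ to (15) and use (14). For $k\in W_i$, this gives

$$
y_k^{i+1}=a_k^i-mE_ky_k^i,\qquad a^i=X_mP_ib^i+(1-m^2)\bar CK_m^{-1}f^i.
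$$

With $\Sigma_k=(I-E_k^2)^{1/2}$, it follows that

$$
\begin{pmatrix}b_k^{i+1}\\\Sigma_ky_k^{i+1}\end{pmatrix}=O_k\begin{pmatrix}a_k^i\\m\Sigma_ky_k^i\end{pmatrix},\qquad O_k=\begin{pmatrix}-E_k&-\Sigma_k\\\Sigma_k&-E_k\end{pmatrix}.
$$

Each $O_k$ is orthogonal. Write $O$ and $\Sigma$ for the corresponding block-diagonal operators, and set $\sigma^i=P_i(b^i;\Sigma y^i)$. Then

$$
\sigma^{i+1}=\Phi_i\sigma^i+\eta^{i+1},\qquad\Phi_i=P_{i+1}P_i\,O\operatorname{diag}(X_m,mI), \tag{16}
$$

where $\eta^{i+1}$ is supported on $W_{i+1}$.

On $W_i\cap W_{i+1}$, we have $\|\eta_k^{i+1}\|\lesssim\|[K_m^{-1}f^i]_k\|$. The other stages of $W_{i+1}$ have $k>n_2(i)$ and have never been updated. There, $\|\eta_k^{i+1}\|=\|\sigma_k^{i+1}\|\lesssim\epsilon$. We set $\eta^0=\sigma^0$, whose blocks are also $O(\epsilon)$.

Consider the two norms $(\sum_ke^{\pm2\alpha'k}\|\sigma_k\|^2)^{1/2}$. By Parseval's identity, $X_m$ has operator norm $\|X_m\|_{\alpha'}\le\theta$ in each. The stagewise operators $P_i$ and $O$ increase neither norm. Hence the $(k,j)$ block of a product of $t$ operators $\Phi_i$ has norm at most

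$$
\theta^te^{-\alpha'|k-j|}. \tag{17}
$$

**Step 3: Induction.** For $k\in\mathbb Z$, define

$$
\psi_i(k)=e^{-\alpha(n_2(i)-k)}+e^{-\alpha(k-n_0(i))}+e^{-\alpha n_1(i)},
$$

with $\psi_i=\psi_0$ for $i<0$. Then $\psi_0\ge1$ everywhere, $\psi_i\ge1$ outside $W_i$, and $\psi_i\le3$ on $W_i$. For $t\ge0$,

$$
\psi_{i-t}(j)\le e^{\alpha(tL+1+|k-j|)}\psi_i(k). \tag{18}
$$

Suppose that

$$
\|\nu_k^t\|\le\epsilon\psi_t(k)\qquad(0\le t\le i,\ k\in W_t). \tag{19}
$$

This holds for $i=0$ if $\Upsilon_H\epsilon\le2$.

Under (19), we have $\|f_k^t\|\lesssim\epsilon\psi_t(k)$ for all $k$ and all $t\le i$. By (18), convolution with $K_m^{-1}$ preserves this bound. Newly entered stages have $\psi_t(k)\ge e^{-\alpha(L+1)}$, so $\|\eta_k^t\|\lesssim\epsilon\psi_t(k)$ as well. Equations (16)–(18) give

$$
\|\sigma_k^i\|\lesssim\epsilon\psi_i(k)\sum_{t\ge0}\sum_je^{-(\alpha'-\alpha)(tL+|k-j|)}\lesssim\epsilon\psi_i(k).
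$$

The same estimate holds at all earlier rounds.

The first term of (15) is therefore $O(\epsilon\psi_i(k))$. Unroll its second term until reaching an entry equal to the guess. This gives

$$
\|e_k^{i+1}\|\lesssim\epsilon\sum_{t\ge0}m^{2t}\psi_{i-2t}(k)\lesssim\epsilon\psi_i(k).
$$

Let $\Upsilon\ge1$ be the resulting constant, which is independent of $i$. Outside $W_i$, the error is at most $\epsilon$. Hence, for all $k$,

$$
\|e_k^{i+1}\|\le\Upsilon\epsilon\min\{\psi_i(k),3\}.
$$

It follows that, on $W_{i+1}$,

$$
\|\nu_k^{i+1}\|\le\tfrac32\Upsilon_H\Upsilon^2\epsilon^2e^{\alpha(L+1)}\psi_{i+1}(k).
$$

For sufficiently small $c_1$, this proves (19) at $i+1$ and closes the induction.

Finally, if $n_1(i)>M$ and $k\ge n_1(i)$, then $\psi_i(k)\le3e^{-\alpha(n_2(i)-k)}$. This proves (7). ∎

### 4. Proof of Theorem 3

One evaluation with a Hessian determines a quadratic stage cost. The method evaluates each stage when it arrives. It can then simulate Algorithm 1 with lag $1/p$ through round $p\,n_1(i)$, for any integer $p\ge1$, without further evaluations. By Lemma 1(a), we can choose $p$ with $\alpha_{1/p}>\alpha$. Theorem 2, with $\Upsilon_H=0$, gives the upper bound.

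For the lower bound, the definition of $\alpha_0$ gives a point $\zeta$ with $|\zeta|=e^{\alpha_0}$ at which either $K(\zeta)$ is singular or $\|T(\zeta)\|=1$. Thus there are a unit vector $w$ with nonzero primal part and a vector $v$ such that

$$
K(\zeta)w=\bar C^\top v,\qquad v=0\ \text{ or }\ \|v\|=\|\bar Cw\|.
$$

Form real vectors $\omega_k,v_k$ of multiplicity two as in Appendix B-1. Choose $E_k$, either zero or a symmetric orthogonal matrix, with $E_k\bar C\omega_k=-v_k$. With one random sign, set

$$
\tilde w_k=\pm\frac{\epsilon}{1+\Upsilon_K}\,e^{\alpha_0(k-n_2(i)-1)}\omega_k\qquad(k\le n_2(i)+1),
$$

and set $\tilde w_k=0$ afterwards. Define the problem from $\tilde w$ as in Step 1 of Appendix B-2.

The data $l_k,d_k$ vanish for $k\le n_2(i)$, so the output is independent of the sign. The two solutions are negatives of one another. With probability at least $1/2$, the error is therefore at least

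$$
\|z_k^\star\|\ge\|\tilde z_k\|-\epsilon\rho^k.
$$

Choosing $\Upsilon_0$ as before completes the proof. ∎

## Appendix C: Proofs of Results in Section V

### 1. Proof of Corollary 1

If $z\in\ker G(\zeta)$, then $K(\zeta)(z;0)=(\hat Hz;0)$. Hence $\Pi$ fixes $\hat H^{1/2}\ker G(\zeta)$, which contains its range. So $\Pi$ is a projection, and $R=2\Pi-I$ satisfies $R^2=I$.

On the unit circle $R$ is Hermitian, so $\chi(0)=0$. If $\chi(\alpha)=0$ for some $\alpha>0$, then $R$ is an involution of norm one throughout an annulus. It is then Hermitian and holomorphic there, and hence constant. This is impossible because $\ker G(\zeta)$ varies. Thus $\chi(\alpha)>0$ for $\alpha>0$.

Since $\delta=2\tau/(1+\tau^2)$, we have $X_\tau=\tau R$. Fix $0<\alpha<\alpha_0$, and put $s=e^{\chi(\alpha)}>1$ and $\bar q=\tau s$. Then $q(\alpha)\le\bar q$, and (9) gives $\bar q<1$.

Choose $\zeta$ with $|\zeta|=e^\alpha$ and a unit vector $b$ with $\|R(\zeta)b\|=s$. Let $a=Rb/s$. Then $\|Ra\|=1/s$, which is the least singular value of $R=R^{-1}$. Consequently $a\perp b$.

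Put $v=(I-\tau T)^{-1}b$ and $y=Tv$. Then $v-\tau y=b$ and $y-\tau v=\bar qa$. For every real $m$,

$$
\begin{aligned}
(1-\tau^2)(y-mv)&=\bar q(1-m\tau)a+(\tau-m)b,\\
(1-\tau^2)(v-my)&=(1-m\tau)b+\bar q(\tau-m)a.
\end{aligned}
$$

Therefore

$$
\|y-mv\|^2-\bar q^2\|v-my\|^2=\frac{(\tau-m)^2(1-\bar q^4)}{(1-\tau^2)^2}\ge0.
$$

By (9), $\|X_m\|_\alpha\ge\bar q$ for every $|m|\le1$. Hence $q(\alpha)=\tau e^{\chi(\alpha)}$, and continuity extends this to $\alpha=0$. Lemma 1 now gives (2) and $\chi(\alpha_0)=\log(1/\tau)$.

The strict inequality in (8) follows from $\alpha_L<\alpha_0$ and $\chi(\alpha_L)>0$. By Hadamard's three-circles theorem, $\chi$ is convex, so

$$
\chi(\alpha_L)\le(\alpha_L/\alpha_0)\log(1/\tau).
$$

Substitution into (2) gives the other inequality.

For $A=0$, $B=I$ and $\hat H=I$, we have $R(\zeta)=\begin{pmatrix}0&\zeta^{-1}I\\\zeta I&0\end{pmatrix}$. Thus $\chi(\alpha)=\alpha$, which proves the last claim. ∎

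### 2. Proof of Corollary 2

Direct inversion gives

$$
1/T(\zeta)=C_1/2-C_2+C_2(\zeta+\zeta^{-1})/2.
$$

On $|\zeta|=e^\alpha$, the real part is at least $t(\alpha)=C_1/2-C_2(1+\cosh\alpha)$, with equality at $\zeta=-e^\alpha$. Hence $t(\alpha_0)=1$.

For $\alpha<\alpha_0$, choose $s\in(0,1)$ with $(s+s^{-1})/2=t(\alpha)$. The inequality $|X_s|\le s$ is equivalent to $\operatorname{Re}(1/T)\ge(s+s^{-1})/2$, so $q(\alpha)\le s$.

Conversely, $X_m(-e^\alpha)$ is real, decreases with $m$, and equals $s$ at $m=s$. Thus $q(\alpha)=s$. The equation $q(\alpha)=e^{-L\alpha}$ becomes $t(\alpha)=\cosh(L\alpha)$. ∎
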